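# Parameter rate bounds for gain-scheduled $H_\infty$ consensus synchronization, with an exact threshold for constant multipliers and known parameter trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how fast the scalar parameter of an uncertain multi-agent system may vary if synchronization is to be guaranteed by fixed parameter designs. We show that Gaussian smoothing of the schedule of Ugrinovskii (2014) strictly enlarges its rate bound, whenever that bound is finite, at the same $H_\infty$ consensus level. Suppose further that the state matrix is $\ell$-Lipschitz in the parameter, and that the designs have robustness margin $\alpha$ with parameter independent multipliers. Then a memoryless schedule achieves strong synchronization up to the rate $2(\sqrt2-1)\alpha^2/\ell$, regardless of the dimension, the graph and the Lyapunov matrices. If the parameter trajectory is known in advance, time-varying gains do so at all rates below $\alpha^2/(\Lambda\ell)$, where $\Lambda\in[7/8,1)$ is a universal constant. At every higher rate, there are systems satisfying the same hypotheses which no protocol can synchronize.

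## 1 Introduction

The $H_\infty$ consensus approach [2] synchronizes a network of agents with a reference system while attenuating the effect of disturbances on their disagreement. Ugrinovskii [1] extended it to parameter varying agents, building on stability preserving interpolation [3, 4]. Coupled linear matrix inequalities (LMIs) are solved at grid points, with a margin against perturbations of the state matrix, and the solutions are interpolated linearly. The same interpolation was later applied to leader-follower tracking [5].

The main theorem of [1] requires the parameter rate to be at most the ratio of an error weight to the slope of the interpolated Lyapunov matrices. This bound is known only after the LMIs have been solved. It is also paid for in performance: keeping the full error weight allows no parameter motion, unless the solutions coincide. The bound was observed in [1] to be conservative.

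Other approaches place the time variation in their hypotheses. Parameter dependent LMIs [6] contain the rate explicitly. The Riccati filters of [7], developed for time-invariant plants, require bounded positive solutions. The distributed filter in [8] assumes uniform observability of the time-varying plant. Classical results on slowly varying systems do start from frozen data [9, 10, 11], but estimates such as those in [9, 10] involve the norm of the state matrix and the dimension. To our knowledge, the largest rate that robust fixed parameter designs can guarantee has not been determined.

This paper gives three results.

1. A smoothed memoryless schedule admits the *sum* of the rate in [1] and a new positive rate which costs no performance (Theorem 1 and Corollary 1). For an $\ell$-Lipschitz state matrix, margin $\alpha$ and constant multipliers, the new rate is $2(\sqrt2-1)\alpha^2/\ell$.
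2. Under the latter assumptions, every rate below $\alpha^2/(\Lambda\ell)$ is admissible if the parameter trajectory is known in advance (Theorem 2). Under an additional decoupling condition, causal gains suffice (Corollary 2).
3. The constant $\Lambda$ is exact over the class of all such systems, even if arbitrary protocols are allowed (Theorem 3).

Balancing a freezing error against the length of a time window is a classical idea; cf. [9, 11]. Our treatment of the derivative of the window is modelled on the IMS localization formula [12]. The dissipation argument is that of [1, 2]. The contributions here are the schedules, their rate bounds and the matching impossibility result.

Section 2 states the problem and Section 3 contains the main results. Section 4 treats bilinear systems, and Section 5 revisits the example of [1]. All proofs are in the Appendix.

**Notation.** The symbol $'$ denotes transposition, and $\|\cdot\|$ is the Euclidean or induced norm. We write $\|z\|_P^2=z'Pz$ and $a_+=\max(a,0)$, and $\|\cdot\|_2$ is the $L_2[0,\infty)$ norm. A subscript $u$ or $s$ denotes a derivative. The symbol $\mathbb E$ denotes expectation.

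## 2 Problem formulation

We use the model of [1]. A directed graph without self-loops has nodes $1,\dots,N$. Node $i$ has in-neighbourhood $\mathbf V_i$ and out-degree $q_i$. The reference system and the agents have states in $\mathbf R^n$ and satisfy

$$
\begin{aligned}
\dot x&=A(\rho(t))x+B_1\phi(x)+B_{20}w_0,\\
\dot x_i&=A(\rho(t))x_i+B_1\phi(x_i)+u_i+B_{2i}w_i.
\end{aligned}\tag{1}
$$

Here $\|\phi(x)-\phi(\tilde x)\|^2\le(x-\tilde x)'R(x-\tilde x)$ with $R=R'\ge0$. Agent $i$ receives

$$
y_i=C_{2i}x+D_{2i}w_i,\qquad v_{ij}=H_{ij}x_j+G_{ij}w_{ij},\quad j\in\mathbf V_i. \tag{2}
$$

All disturbances belong to $L_2[0,\infty)$. We assume $E_{2i}=D_{2i}D_{2i}'>0$ and $F_{ij}=G_{ij}G_{ij}'>0$.

The parameter takes values in a compact interval $\Gamma$ and is available to all agents. We say that $\rho$ has *rate at most $\nu$* if it is $\nu$-Lipschitz. Unless stated otherwise, for some $\ell>0$,

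$$
\|A(s)-A(r)\|\le\ell|s-r|,\qquad s,r\in\Gamma. \tag{3}
$$

The protocol is

$$
u_i=L_i(y_i-C_{2i}x_i)+\sum_{j\in\mathbf V_i}K_{ij}(v_{ij}-H_{ij}x_i), \tag{4}
$$

with gains that are bounded and continuous in time. It is a *memoryless schedule* if the gains are continuous functions of the current value $\rho(t)$, as in [1].

Let $e_i=x-x_i$ and $\mathbf e=[e_1'\ \dots\ e_N']'$. The disagreement is $\Psi(\mathbf e)=\frac1N\sum_i\sum_{j\in\mathbf V_i}\|e_i-e_j\|^2$. Fix $\gamma>0$ and $Q=\operatorname{diag}[Q_i]>0$.

**Definition 1.** Let $\eta\in[0,1]$. A protocol achieves *robust synchronization with weight $(1-\eta)Q$* if the following hold.

(i) Without disturbances, $\mathbf e(t)\to0$ exponentially.

(ii) For some $P>0$, all initial states and all disturbances,

$$
\int_0^\infty\Big(\frac{1-\eta}{N}\mathbf e'Q\mathbf e+\Psi(\mathbf e)\Big)dt
\le\gamma^2\Big(\|\mathbf e(0)\|_P^2+\|w_0\|_2^2+\frac1N\sum_i\big(\|w_i\|_2^2+\sum_j\|w_{ij}\|_2^2\big)\Big). \tag{5}
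$$

(iii) For all disturbances, $\mathbf e(t)\to0$.

The cases $\eta=0$ and $\eta=1$ are the *strong* and *weak* synchronization properties of [1].

## 3 The main results

We first describe the fixed parameter designs from which the gains are built. We then construct a memoryless schedule, and finally determine the limit on the rate.

### 3.1 Fixed parameter designs

Put

$$
A_i(s)=A(s)+B_{2i}D_{2i}'E_{2i}^{-1}C_{2i},\qquad
\Pi_i=I-D_{2i}'E_{2i}^{-1}D_{2i},\qquad
W_{ij}=H_{ij}'F_{ij}^{-1}H_{ij}.
$$

For $X_i=X_i'>0$ and $\tau_i>0$, let

$$
\begin{aligned}
\mathcal R_i(s,X_i,\tau_i)={}&X_iA_i(s)+A_i(s)'X_i+\tau_iR\\
&+X_i\big(\gamma^{-2}B_{20}B_{20}'+\gamma^{-2}B_{2i}\Pi_iB_{2i}'+\tau_i^{-1}B_1B_1'\big)X_i.
\end{aligned}
$$

Define a constant symmetric matrix $M$ by

$$
\mathbf e'M\mathbf e=\mathbf e'Q\mathbf e+N\Psi(\mathbf e)-\gamma^2\sum_i\Big(e_i'C_{2i}'E_{2i}^{-1}C_{2i}e_i+\sum_{j\in\mathbf V_i}e_i'W_{ij}(e_i-2e_j)\Big),
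$$

and set $\mathcal M(s,X,\tau)=\operatorname{diag}[\mathcal R_i(s,X_i,\tau_i)]+M$.

**Definition 2.** A *design family with margin $\alpha\ge0$* consists of Borel functions $X_i(s),\tau_i(s),\vartheta_i(s)$ on $\Gamma$ with the following property. For some $c,\varepsilon>0$ and all $s\in\Gamma$, we have $c^{-1}I\le X_i\le cI$, $\tau_i,\vartheta_i\in[c^{-1},c]$, and

$$
\mathcal M(s,X,\tau)+\alpha\operatorname{diag}\big[\vartheta_i^{-1}X_i^2+\vartheta_iI\big]\le-\varepsilon I. \tag{6}
$$

The family has *constant multipliers* if each $\vartheta_i$ is independent of $s$.

By the Schur complement, (6) is an LMI. Constancy of the multipliers is a linear constraint on its variables.

All gains in this paper have the form used in [1],

$$
K_{ij}=\gamma^2X_i^{-1}H_{ij}'F_{ij}^{-1},\qquad
L_i=(\gamma^2X_i^{-1}C_{2i}'-B_{2i}D_{2i}')E_{2i}^{-1}. \tag{7}
$$

The next two lemmas need only continuity of $A$.

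**Lemma 1.** *Let $X_i(t)$ be Lipschitz, bounded and uniformly positive definite, and let $\tau_i(t)>0$. Suppose that for some $\varepsilon>0$, $\eta\in[0,1]$ and almost all $t$,*

$$
\operatorname{diag}[\dot X_i]+\mathcal M(\rho(t),X(t),\tau(t))\le\eta Q-\varepsilon I. \tag{8}
$$

*Then (4), (7) achieves robust synchronization with weight $(1-\eta)Q$ and $P=(N\gamma^2)^{-1}\operatorname{diag}[X_i(0)]$.*

Let $M_{ii}$ be the diagonal blocks of $M$, and let $\Xi_{ij}=\gamma^2W_{ij}-I$. After a Schur complement, the LMIs of [1] at a grid point $\rho^k$ read

$$
\mathcal R_i(\rho^k,X_i,\tau_i)+M_{ii}+2\delta_iX_i+\sum_{j\in\mathbf V_i}\frac{q_j+1}{2\delta_j}\Xi_{ij}X_j^{-1}\Xi_{ij}+\theta_i^{-1}X_i^2+\theta_i\alpha_k^2I<0, \tag{9}
$$

for $i=1,\dots,N$. The constants $\delta_i,\alpha_k>0$ are given, and the variables are $X_i>0$ and $\tau_i,\theta_i>0$.

**Lemma 2.** *Let $(X_{ik},\tau_{ik},\theta_{ik})$ solve (9) at finitely many points $\rho^k$, and let $\alpha\ge0$. Let $\lambda_k(s)\ge0$ be Borel weights with sum one, such that $\|A(s)-A(\rho^k)\|\le\alpha_k-\alpha$ whenever $\lambda_k(s)>0$. Then*

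$$
(X_i,\tau_i,\vartheta_i)(s)=\sum_k\lambda_k(s)\,(X_{ik},\tau_{ik},\alpha_k\theta_{ik})
$$

*is a design family with margin $\alpha$.*

### 3.2 Performance preserving smoothing of synchronization protocols

Let $[s]$ denote the point of $\Gamma$ nearest to $s$, and put

$$
\Lambda_0=\frac{1+\sqrt2}{2}.
$$

**Theorem 1.** *Assume (3). Consider a design family with margin $\alpha>0$ in which every $\log\vartheta_i$ is $\kappa$-Lipschitz. Choose $\nu_1>0$ such that*

$$
\sqrt{\Lambda_0\ell\nu_1}+\kappa\nu_1\le\alpha, \tag{10}
$$

*and define*

$$
\bar X_i(r)=\mathbb E\,X_i([r-U]),\qquad U\sim\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{\nu_1}{2\sqrt2\,\ell}. \tag{11}
$$

*The smooth memoryless schedule obtained by using $\bar X_i(\rho(t))$ in (7) has the following properties.*

*(a) It achieves strong robust synchronization for every $\rho$ with rate at most $\nu_1$.*

*(b) Suppose in addition that $\nu_2\ge0$ and $\eta\in[0,1]$ satisfy*

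$$
\nu_2\|X_i(s)-X_i(r)\|\le\eta\,\lambda_{\min}(Q_i)|s-r|\qquad\text{for all } i,s,r. \tag{12}
$$

*Then it achieves robust synchronization with weight $(1-\eta)Q$ for every $\rho$ with rate at most $\nu_1+\nu_2$.*

For constant multipliers, $\kappa=0$ and one can take

$$
\nu_1=2(\sqrt2-1)\frac{\alpha^2}{\ell}. \tag{13}
$$

Given the margin, this rate does not depend on $n$, $N$, the graph, $Q$, $\gamma$, $\|A\|$ or the matrices $X_i$.

We now compare with [1, Theorem 2 and Corollary 1]. There the solutions of (9) are interpolated linearly on overlap intervals $[\underline\rho^{k+1},\bar\rho^k]$, with continuous weights that satisfy the condition of Lemma 2 for $\alpha=0$. The weight $(1-\eta)Q$ is guaranteed at rates up to $\eta\nu_U$, where

$$
\nu_U=\min_i\ \lambda_{\min}(Q_i)\Big[\max_k\frac{\|X_{i,k+1}-X_{ik}\|}{\bar\rho^k-\underline\rho^{k+1}}\Big]^{-1}.
$$

**Corollary 1.** *Suppose that these hypotheses of [1] hold, with $A$ merely continuous, and that $\nu_U<\infty$. Then there are $\nu_1>0$ and a single memoryless schedule which, for every $\eta\in[0,1]$, achieves robust synchronization with weight $(1-\eta)Q$ at all rates up to $\nu_1+\eta\nu_U$.*

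### 3.3 The exact rate threshold for constant multipliers

The optimal constant comes from a scalar variational problem. Call $(a,g,z)$ a *test triple* if

- $(a,g):\mathbf R\to\mathbf R^2$ is 1-Lipschitz and vanishes at $0$;
- $z:\mathbf R\to[0,\infty)$ is $C^1$ with bounded derivative.

Define

$$
\Phi=g^2-2az-z^2-z_u,\qquad
J(\mu)=\sup_{(a,g,z)}\int\Phi(u)\,d\mu(u),\qquad
\Lambda=\inf_\mu J(\mu), \tag{14}
$$

where $\mu$ ranges over the probability measures on $\mathbf R$ with finite second moment.

**Lemma 3.** *We have $7/8\le\Lambda<1$. For each $\beta\in(0,\Lambda)$ there is a test triple with compactly supported $z$ and $\Phi\ge\beta$ on $\mathbf R$.*

The next theorem assumes that the trajectory of $\rho$ is prescribed, a setting discussed in [1, Remark 1].

**Theorem 2.** *Assume (3), and suppose there is a design family with margin $\alpha$ and constant multipliers. Let*

$$
0<\ell\nu<\alpha^2/\Lambda; \tag{15}
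$$

*in particular, $\ell\nu=\alpha^2>0$ is allowed. Then for every $\rho$ with rate at most $\nu$ there are gains (7), depending on the whole trajectory of $\rho$, which achieve strong robust synchronization.*

Advance knowledge of $\rho$ is unnecessary when the design inequalities decouple in the manner of [7].

**Corollary 2.** *In Theorem 2, suppose also that the $\tau_i$ are constant, and that (6) holds with $M$ replaced by a constant matrix $\operatorname{diag}[M_i]\ge M$. Put $\varepsilon_1=\varepsilon/(1+c^2)$. Then strong robust synchronization is achieved by the causal gains (7) generated by*

$$
\dot X_i+\mathcal R_i(\rho(t),X_i,\tau_i)+M_i+\varepsilon_1(I+X_i^2)=0,\qquad X_i(0)=cI. \tag{16}
$$

Our last theorem shows that the constant in (15) cannot be improved.

**Theorem 3.** *Let $\alpha,\ell,\nu>0$ satisfy $\ell\nu>\alpha^2/\Lambda$. For every graph and every $\gamma>0$, there are a dimension $n$, an interval $\Gamma$, a linear system (1)–(3) with $Q_i=H_{ij}=G_{ij}=I$, and a smooth periodic $\rho$ with rate at most $\nu$, such that the following hold.*

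*(a) There is a design family with margin $\alpha$ and constant multipliers. It satisfies the additional hypotheses of Corollary 2. It also solves (9) at every point of $\Gamma$, with $\alpha_k=\alpha$.*

*(b) The undisturbed reference system has an unbounded solution with $C_{2i}x(t)\equiv0$ for all $i$.*

*Consequently, no protocol whose information about the reference state comes from the signals $y_i$ achieves even weak synchronization. This includes nonlinear and centralized protocols which know $\rho$ in advance.*

Since $\Lambda/\Lambda_0>0.72$, the memoryless rate (13) is more than 72% of the largest rate that any protocol can guarantee from these hypotheses.

## 4 Application to synchronization of bilinear systems

Let $A(s)=A_0+s\Delta$ and $\ell=\|\Delta\|>0$. Take a uniform grid $\rho^1<\dots<\rho^K$ with spacing $h$, containing the endpoints of $\Gamma$. Suppose (9) is solved with $\alpha_k=\alpha_0>\ell h/2$ and with $\theta_{ik}$ independent of $k$.

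Assign each $s\in\Gamma$ to a nearest grid point. Lemma 2 then gives a family with constant multipliers and margin $\alpha_0-\ell h/2$. Let $m_k=(\rho^k+\rho^{k+1})/2$, with $m_0=-\infty$ and $m_K=\infty$, and let $\mathsf N$ be the standard normal distribution function. Formula (11) becomes

$$
\bar X_i(r)=\sum_{k=1}^K\Big[\mathsf N\Big(\frac{m_k-r}{\sigma}\Big)-\mathsf N\Big(\frac{m_{k-1}-r}{\sigma}\Big)\Big]X_{ik}.
$$

By Theorem 1(a), this schedule achieves strong synchronization at rates up to

$$
\nu_1=2(\sqrt2-1)\frac{(\alpha_0-\ell h/2)^2}{\ell}.
$$

With the spacing $\ell h<\alpha_0$ used in [1, Section 4], this exceeds $0.207\,\alpha_0^2/\ell$. The margin and grid sufficient for a prescribed rate can therefore be selected before any LMI is solved.

## 5 Example: margins for the chaotic oscillator network

The example in [1] has $\ell=1$, $\alpha_0^2=32.3026$ and an observed rate $\nu=523.3044$. The rate condition of [1] failed there.

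With constant multipliers, a design family with margin $25.2$ would certify this rate by Theorem 1. A margin of $22.9$ would suffice under Theorem 2. We do not claim that these margins are feasible for the randomly generated matrices used in [1].

By Theorem 3, a margin of $21.3$ or less cannot by itself guarantee synchronization at this rate in the class (1)–(3). The value used in [1] is $\alpha_0\approx5.68$. An explanation of the convergence seen in those simulations must therefore use more about the oscillators than $\alpha_0$, $\ell$ and $\nu$.

## 6 Conclusion

The robustness margin of fixed parameter designs can be converted into a parameter rate without loss of $H_\infty$ consensus performance. For constant multipliers and known trajectories, the threshold is exactly $\alpha^2/(\Lambda\ell)$.

We have not determined whether memoryless schedules reach this threshold, or whether the term $\kappa\nu_1$ in (10) is necessary. The systems in Theorem 3 are not affine in the parameter and their dimension is unrestricted. A better constant may therefore hold for bilinear systems or in a fixed dimension.

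## 7 Appendix

Auxiliary symbols are local to each subsection. We use three elementary facts.

First, $\mathcal M(s,X,\tau)$ and $X_i^2/\vartheta_i$ are jointly matrix convex in $(X,\tau,\vartheta)$, because $\|v\|^2/t$ is convex for $t>0$.

Second, for any square matrix $\Theta$,

$$
X_i\Theta+\Theta'X_i\le\|\Theta\|(\vartheta_i^{-1}X_i^2+\vartheta_iI). \tag{17}
$$

Thus a solution of (6) at $s$ is also a solution at $r$, with the margin reduced by $\|A(r)-A(s)\|$.

Third, let $(s,X,\tau,\vartheta)$ be a random solution of (6), bounded as in Definition 2. Convexity gives, for every $r\in\Gamma$,

$$
\mathcal M(r,\mathbb EX,\mathbb E\tau)\le-\varepsilon I+\operatorname{diag}[\mathbb E\,\Omega_i], \tag{18}
$$

where

$$
\Omega_i=X_i(A(r)-A(s))+(A(r)-A(s))'X_i-\alpha(\vartheta_i^{-1}X_i^2+\vartheta_iI).
$$

### 7.1 Proof of Lemma 1

With the gains (7), the errors satisfy

$$
\begin{aligned}
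X_i\dot e_i={}&X_iA_ie_i+X_iB_1(\phi(x)-\phi(x_i))+X_iB_{20}w_0-\gamma^2C_{2i}'E_{2i}^{-1}C_{2i}e_i\\
&-(X_iB_{2i}\Pi_i+\gamma^2C_{2i}'E_{2i}^{-1}D_{2i})w_i\\
&-\gamma^2\sum_{j\in\mathbf V_i}\big(W_{ij}(e_i-e_j)+H_{ij}'F_{ij}^{-1}G_{ij}w_{ij}\big).
\end{aligned}
$$

Multiply by $2e_i'$. The nonlinear term is at most $\tau_i^{-1}\|B_1'X_ie_i\|^2+\tau_ie_i'Re_i$. Bound each disturbance term by $2v'w\le\gamma^{-2}\|v\|^2+\gamma^2\|w\|^2$, using $D_{2i}\Pi_i=0$ and $\Pi_i^2=\Pi_i$. For $V=\sum_ie_i'X_ie_i$, summation over $i$ gives

$$
\dot V+\mathbf e'Q\mathbf e+N\Psi(\mathbf e)\le\mathbf e'(\operatorname{diag}[\dot X_i]+\mathcal M)\mathbf e+\gamma^2d(t),
$$

where $d=\sum_i(\|w_0\|^2+\|w_i\|^2+\sum_{j\in\mathbf V_i}\|w_{ij}\|^2)$. By (8),

$$
\dot V+(1-\eta)\mathbf e'Q\mathbf e+N\Psi(\mathbf e)+\varepsilon\|\mathbf e\|^2\le\gamma^2d(t).
$$

Integration proves (5). Also, $\dot V\le-c_0V+\gamma^2d$ for some $c_0>0$. Hence $V$ decays exponentially when $d=0$, and tends to zero when $d$ is integrable. Uniform positivity of the $X_i$ gives (i) and (iii). $\square$

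### 7.2 Proof of Lemma 2

We have $\mathbf e'M\mathbf e=\sum_ie_i'M_{ii}e_i+2\sum_i\sum_{j\in\mathbf V_i}e_i'\Xi_{ij}e_j$, and

$$
2e_i'\Xi_{ij}e_j\le\frac{q_j+1}{2\delta_j}e_i'\Xi_{ij}X_j^{-1}\Xi_{ij}e_i+\frac{2\delta_j}{q_j+1}e_j'X_je_j.
$$

Node $j$ occurs in $q_j$ neighbourhoods, so the last terms sum to at most $\sum_j2\delta_je_j'X_je_j$. Thus (9) implies (6) at $\rho^k$, with margin $\alpha_k$ and $\vartheta_i=\alpha_k\theta_{ik}$. One $\varepsilon$ serves for all the finitely many $k$.

By (17), this solution satisfies (6) with margin $\alpha$ at every $s$ where $\lambda_k(s)>0$. Convexity completes the proof. $\square$

### 7.3 Proof of Theorem 1

Part (a) is the case $\nu_2=\eta=0$ of part (b). Define $\bar\tau_i$ as in (11). At a time when $\dot\rho$ exists, write $r=\rho(t)$ and $\dot\rho=r_1+r_2$, with $|r_1|\le\nu_1$ and $|r_2|\le\nu_2$.

Projection and averaging preserve (12), so $r_2\,d\bar X_i/dr\le\eta Q_i$. Differentiating the Gaussian kernel gives

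$$
r_1\frac{d\bar X_i}{dr}=\mathbb E[2bX_i(s)],\qquad s=[r-U],\qquad b=-\frac{r_1U}{2\sigma^2}.
$$

By (18) and Lemma 1, it suffices to prove

$$
\mathbb E[2bX_i(s)+\Omega_i]\le0. \tag{19}
$$

We have $\|A(r)-A(s)\|\le\ell|U|$ and $\nu_1/(2\sigma^2)=\sqrt2\,\ell$. Hence, with the sign determined by $r_1$,

$$
\|A(r)-A(s)\|+b_+\le\chi(U):=\ell|U|+\sqrt2\,\ell(\mp U)_+.
$$

For a unit vector $e$, positivity gives $0\le e'X_ie\le\|X_ie\|$. Therefore

$$
e'(2bX_i+\Omega_i)e\le2\chi(U)\|X_ie\|-\frac{\alpha}{\vartheta_i}\|X_ie\|^2-\alpha\vartheta_i
\le\frac{\vartheta_i}{\alpha}\big(\chi(U)^2-\alpha^2\big).
$$

Let $\tilde U$ have density proportional to $\vartheta_i([r-u])e^{-u^2/(2\sigma^2)}$. Then (19) follows once $\mathbb E\chi(\tilde U)^2\le\alpha^2$.

The density ratios of $\mathcal N(\pm\kappa\sigma^2,\sigma^2)$ to the law of $\tilde U$ are proportional to $e^{\pm\kappa u}/\vartheta_i([r-u])$. They are nondecreasing and nonincreasing, respectively. Thus $\tilde U$ lies stochastically between these two normal laws, and the quantile coupling gives $|\tilde U-U|\le\kappa\sigma^2$.

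The function $\chi$ is $(1+\sqrt2)\ell$-Lipschitz, and

$$
\mathbb E\chi(U)^2=\tfrac12\ell^2\sigma^2\big(1+(1+\sqrt2)^2\big)=\Lambda_0\ell\nu_1.
$$

Minkowski's inequality and (10) now yield

$$
\big(\mathbb E\chi(\tilde U)^2\big)^{1/2}\le\sqrt{\Lambda_0\ell\nu_1}+\frac{1+\sqrt2}{2\sqrt2}\kappa\nu_1\le\alpha.\qquad\square
$$

### 7.4 Proof of Corollary 1

By Lemma 2, the interpolation of [1] gives a design family with margin zero. Its entries are bounded and $\varepsilon>0$. After halving $\varepsilon$, the same family therefore has some margin $\alpha>0$.

The multipliers are positive, continuous and piecewise affine, so $\kappa<\infty$. Condition (12) holds with $\nu_2=\eta\nu_U$.

By uniform continuity and boundedness of $A$, there is $\ell>0$ such that $\|A(s)-A(r)\|\le\ell|s-r|+\alpha/2$. The preceding proof applies with $\chi+\alpha/2$ in place of $\chi$, provided $\sqrt{\Lambda_0\ell\nu_1}+\kappa\nu_1\le\alpha/2$. This holds for small $\nu_1>0$, and the schedule does not depend on $\eta$. $\square$

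### 7.5 Proof of Lemma 3

*Lower bound.* Take $a=\min(u,0)$, $g=u_+$ and

$$
z(u)=\begin{cases}-2u+(\frac23+\frac u2)_+,&u\le0,\\[2pt] \frac23(1-u)_+^2,&u\ge0.\end{cases}
$$

Then $\Phi=2$ for $u<-4/3$, $\Phi=\frac34(u+\frac49)^2+\frac{49}{54}$ for $-4/3<u<0$, and $\Phi=u^2$ for $u\ge1$.

For $0<u<1$, put $y=1-u$, so that

$$
\Phi=\tfrac89+(y-\tfrac13)^2-(\tfrac23y^2)^2.
$$

If $y\ge1/2$, then $y-\frac13-\frac23y^2=\frac13(2y-1)(1-y)\ge0$, so $\Phi\ge8/9$. If $y\le1/2$, then $\frac49y^4\le\frac19y^2$, so $\Phi\ge\frac78+\frac89(y-\frac38)^2$.

Thus $\Phi\ge7/8$ away from the two corners of $z$. Convolve $z$ with a narrow even mollifier. This changes $z$ only on a compact set. There the inequality $z_u\le g^2-2az-z^2-7/8$ is preserved up to an arbitrarily small error, because its right side is continuous. Hence $J(\mu)\ge7/8$ for every $\mu$.

*Upper bound.* Let $b=(\frac12-u)_+$. Put $k=e^{-b^2}$ for $u\le1$ and $k=0$ for $u>1$. Integration by parts and $z(1)\ge0$ give $-\int z_uk\le\int2bzk$. Since $a^2+g^2\le u^2$,

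$$
\int\Phi k\le\int\big(g^2+(b-a)^2\big)k\le\int(b+|u|)^2k.
$$

Direct integration, followed by $\int_0^{1/2}e^{-v^2}dv\ge11/24$, gives

$$
\int\big((b+|u|)^2-1\big)k=2\int_{1/2}^\infty e^{-v^2}dv-\frac{3\sqrt\pi}{8}-\frac5{24}\le\frac{5\sqrt\pi-9}{8}<0.
$$

Normalizing $k$ yields a measure with $J(\mu)<1$.

*Existence of the triple.* Multiplying $z$ by dilated smooth cutoffs and using dominated convergence, we may restrict the supremum in (14) to compactly supported $z$. For such triples $\Phi$ is continuous and bounded below. Hence $\mu\mapsto\int\Phi\,d\mu$ is weakly lower semicontinuous.

The set $\{\mu:\int u^2d\mu\le\beta\}$ is tight and weakly closed, hence compact. Since $\beta<\Lambda$, it is covered by finitely many open sets $\{\int\Phi_j\,d\mu>\beta\}$, $1\le j\le m$. Add $\Phi_0=u^2$, which comes from the triple $(0,u,0)$.

As $\mu$ ranges over all measures allowed in (14), the vectors $(\int\Phi_j\,d\mu)_{j=0}^m$ form a convex set disjoint from $(-\infty,\beta]^{m+1}$. Separate these two sets and take Dirac measures. This gives $\lambda_j\ge0$ with sum one and $\sum_j\lambda_j\Phi_j\ge\beta$ on $\mathbf R$. Set

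$$
a=\sum_j\lambda_ja_j,\qquad z=\sum_j\lambda_jz_j,\qquad
g=\Big(\sum_j\lambda_j\big(g_j^2+(a_j-a)^2\big)\Big)^{1/2}.
$$

For increments $\delta$ between two points, the reverse triangle inequality gives

$$
(\delta a)^2+(\delta g)^2\le\sum_j\lambda_j\big((\delta a_j)^2+(\delta g_j)^2\big)\le(\delta u)^2.
$$

So $(a,g,z)$ is a test triple. Finally, $a^2+g^2=\sum_j\lambda_j(a_j^2+g_j^2)$, and convexity gives

$$
\Phi=a^2+g^2-(a+z)^2-z_u\ge\sum_j\lambda_j\Phi_j\ge\beta.\qquad\square
$$

### 7.6 Proof of Theorem 2

Put $\omega=\sqrt{\ell\nu}$ and extend $\rho$ by $\rho(t)=\rho(0)$ for $t<0$. By (15), there are $\hat\alpha\in(0,\alpha)$ and $\mu$ with $\omega^2J(\mu)\le\hat\alpha^2$.

Convolve $t\mapsto(X(\rho(t)),\tau(\rho(t)))$ with a smooth probability density supported in $|t|\le(\alpha-\hat\alpha)/\omega^2$. The result $(\hat X,\hat\tau)$ is smooth with bounded derivative. By (17) and convexity, it satisfies (6) at $\rho(t)$ with margin $\hat\alpha$ and the same constants $c,\varepsilon$. Define

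$$
Y_i(t)=\int\hat X_i(t-u/\omega)\,d\mu(u),
$$

and average $\hat\tau_i$ in the same way. We apply (18) with margin $\hat\alpha$, $r=\rho(t)$ and $s=\rho(t-u/\omega)$.

Fix $t$, $i$ and a unit vector $e$. Put $\theta=\vartheta_i/\hat\alpha$ and

$$
v(u)=\frac{\hat X_i(t-u/\omega)e}{\theta\omega},\qquad
d(u)=\frac{\big(A(\rho(t-u/\omega))-A(\rho(t))\big)e}{\omega}.
$$

The curve $d$ is 1-Lipschitz and $d(0)=0$. Therefore $a=e'd$, $g=\|d-ae\|$ and $z=e'v$ form a test triple. Splitting $v$ and $d$ along $e$ and its orthogonal complement gives

$$
-2v'd-\|v\|^2\le g^2-2az-z^2.
$$

Consequently,

$$
\begin{aligned}
e'(\dot Y_i+\mathbb E\Omega_i)e&=\theta\Big(\omega^2\int(-z_u-2v'd-\|v\|^2)\,d\mu-\hat\alpha^2\Big)\\
&\le\theta\big(\omega^2J(\mu)-\hat\alpha^2\big)\le0.
\end{aligned}
$$

Thus $Y$ satisfies (8) with $\eta=0$, and $c^{-1}I\le Y_i\le cI$. Lemma 1 applies. $\square$

### 7.7 Proof of Corollary 2

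The preceding construction is valid with $\operatorname{diag}[M_i]$ in place of $M$. It gives

$$
\dot Y_i+\mathcal R_i(\rho,Y_i,\tau_i)+M_i\le-\varepsilon I\le-\varepsilon_1(I+Y_i^2).
$$

Let $S_i\ge\varepsilon_1I$ be the coefficient of the quadratic term $X_iS_iX_i$ in (16). The difference $Z=X_i-Y_i$ satisfies $Z(0)\ge0$ and

$$
\dot Z+Z\mathcal A+\mathcal A'Z\ge0,\qquad \mathcal A=A_i+\tfrac12S_i(X_i+Y_i).
$$

By variation of constants, $X_i\ge Y_i\ge c^{-1}I$ as long as $X_i$ exists.

The largest eigenvalue $\lambda$ of $X_i$ satisfies $\dot\lambda\le c_0(1+\lambda)-\varepsilon_1\lambda^2$ almost everywhere, for a constant $c_0$. So $X_i$ exists for all time and is bounded, hence Lipschitz. It satisfies (8) with $\eta=0$ and $\varepsilon_1$ in place of $\varepsilon$. $\square$

### 7.8 Proof of Theorem 3

The example consists of two discretized transport lines running in opposite directions. For a frozen parameter, signals travelling along these lines are detected. A moving parameter can keep a growing signal in a blind spot of the sensors.

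*Step 1: scaling.* Choose $\epsilon>0$ so that $\alpha_1^2:=\alpha^2(1+\epsilon)/(\ell\nu)<\Lambda$. We shall construct a $(1+\epsilon)$-Lipschitz $A$, a constant $C$, a continuous $X_0(s)>0$ and $c_1>0$ such that

$$
X_0A+A'X_0+X_0^2+\alpha_1^2I-c_1C'C<0\quad\text{on }\Gamma. \tag{20}
$$

We shall also construct a smooth periodic $\rho$ with rate at most 1 and an unbounded solution with $Cx\equiv0$.

This suffices. Put $\omega=\alpha/\alpha_1$, and replace $A(s)$, $X_0(s)$, $c_1$ and $\rho(t)$ by

$$
\omega A(\omega s/\nu),\qquad \omega X_0(\omega s/\nu),\qquad \omega^2c_1,\qquad (\nu/\omega)\rho(\omega t).
$$

The Lipschitz constant becomes $\ell$, the rate becomes $\nu$, and (20) holds with $\alpha$ on the rescaled interval.

*Step 2: a blind spot.* By Lemma 3, take a triple with $\Phi\ge\beta>\alpha_1^2$ and $z$ supported in some interval $(-T_0,T_0)$. For small $w>0$, replace $z$ by $z+w$, and compose $(a,g)$ with the 1-Lipschitz map

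$$
u\mapsto\operatorname{sign}(u)\big(\min(|u|,T_0)-w\big)_+.
$$

This changes $\Phi$ by $O(w)$ on $[-T_0,T_0]$. Outside that interval, the new $\Phi$ equals its value at the nearer endpoint. We can therefore fix $w\in(0,1/2)$ so that

$$
z_u+2(a+w)z+z^2-g^2+\alpha_1^2\le-w\quad\text{on }\mathbf R. \tag{21}
$$

Now $(a,g)$ is bounded, 1-Lipschitz and zero on $[-w,w]$. The function $z\ge w$ is bounded, and $z_u$ is uniformly continuous.

*Step 3: the system.* Let $h\in(0,1/2)$ be small, let $T_1,T_2\ge1$, and put $\Gamma=\{s:|s|\le T_2+3T_1+1\}$. In Steps 3 and 4, all $O(\cdot)$ estimates are uniform in $s,h,T_1,T_2$.

Index vectors by the integers $j$ with $\operatorname{dist}(jh,\Gamma)\le1$. For $\iota=\pm1$, define

$$
(\mathsf D_\iota\mathsf y)_j=\frac{\mathsf y_{j-\iota}-\mathsf y_j}{h},
$$

where missing entries are zero. Let $\mathsf a_\iota(s),\mathsf g_\iota(s),\mathsf z_\iota(s)$ be the diagonal matrices obtained by evaluating $a,g,z$ at $u_j=\iota(jh-s)$.

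Fix a smooth $\chi$ supported in $(-w,w)$ with $\int\chi^2=1$, and put

$$
p_j(s)=\sqrt h\,\chi(jh-s),\qquad p^\dagger=\frac{p'}{\|p\|^2},\qquad r_\iota=\iota p_s-\mathsf D_\iota p.
$$

Riemann sums give $\|p\|^2=1+O(h)$ and $\|p_s\|=O(1)$. By Taylor's formula, $r_\iota$ and its $s$-derivative have $O(1/h)$ nonzero entries, each of size $O(h^{3/2})$. Thus $r_\iota p^\dagger$ and its derivative have norm $O(h)$. By construction,

$$
(\mathsf D_\iota+r_\iota p^\dagger)p=\iota p_s,\qquad \mathsf a_\iota p=\mathsf g_\iota p=0. \tag{22}
$$

Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one. Writing $\hat s=(|s|-T_2)/T_1$, define

$$
m(s)=w-(w+2)\int_{-\infty}^{\hat s}\psi,\qquad
f(s)=\frac{\pi}{2T_1}\psi(\hat s-1),\qquad
k(s)=\frac{\pi}{4T_1}\psi(\hat s-2).
$$

The state is $x=(\mathsf y_+,\mathsf y_-,\xi_+,\xi_-,\zeta_+,\zeta_-)$, with scalar $\xi_\pm$. Let $Cx=(\zeta_+,\zeta_-)$, and define $A(s)$ by

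$$
\begin{aligned}
\dot{\mathsf y}_\iota&=(\mathsf D_\iota+r_\iota p^\dagger+\mathsf a_\iota+mI)\mathsf y_\iota+fp\,\xi_\iota,\\
\dot\xi_\iota&=-2\xi_\iota-fp^\dagger\mathsf y_\iota+\iota k\,\xi_{-\iota},\\
\dot\zeta_\iota&=\mathsf g_\iota\mathsf y_\iota.
\end{aligned}\tag{23}
$$

The operator $\mathsf y_\iota\mapsto(\mathsf a_\iota\mathsf y_\iota,\mathsf g_\iota\mathsf y_\iota)$ is 1-Lipschitz in $s$. The other terms have Lipschitz constant $O(h+1/T_1)$. So $A$ is $(1+\epsilon)$-Lipschitz for small $h$ and large $T_1$.

*Step 4: the frozen inequality.* Using $2\mathsf y_j(\mathsf y_{j-\iota}-\mathsf y_j)\le\mathsf y_{j-\iota}^2-\mathsf y_j^2$ and $z>0$, we obtain

$$
2\mathsf y'\mathsf z_\iota\mathsf D_\iota\mathsf y\le\sum_j\frac{z(u_j+h)-z(u_j)}{h}\,\mathsf y_j^2.
$$

These difference quotients converge to $z_u$ uniformly as $h\to0$.

Write the frozen system (23) as $\dot v=A_{11}v$, $\dot\zeta=Gv$, where $v=(\mathsf y_+,\mathsf y_-,\xi_+,\xi_-)$. Put $Z=\operatorname{diag}[\mathsf z_+,\mathsf z_-,1,1]$. We claim that, for small $h$ and large $T_1$,

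$$
ZA_{11}+A_{11}'Z+Z^2+\alpha_1^2I-G'G\le-\tfrac w2I. \tag{24}
$$

The terms containing $r_\iota$, $f$ or $k$ are $O(h+1/T_1)$. Without them, the $\mathsf y_\iota$ blocks are at most $(-w+o(1))I$ as $h\to0$, by (21) and $m\le w$. The $\xi_\iota$ entries equal $-3+\alpha_1^2<-2$. This proves (24). Fix such $h$ and $T_1$; the choice does not depend on $T_2$.

Let

$$
X_0=\begin{bmatrix}Z&-G'\\-G&c_2I\end{bmatrix},
$$

with $c_2$ large enough that $X_0>0$ on $\Gamma$. On $\ker C$, the quadratic form of $X_0A+A'X_0+X_0^2+\alpha_1^2I$ is the left side of (24). Its other blocks are bounded on $\Gamma$. A Schur complement therefore gives (20) for large $c_1$.

*Step 5: an invisible growing solution.* Let $\rho$ be smooth and periodic. It crosses $|s|\le T_2+3T_1$ alternately with slopes $\pm1$. It reverses direction outside this interval in one unit of time, with $|\dot\rho|\le1$.

Consider a time when $\rho=-\iota(T_2+2T_1)$ and $\dot\rho=\iota$, and suppose that only $\xi_\iota$ is nonzero. While $|\rho|\le T_2+2T_1$, we have $k=0$. By (22), the solution has $\mathsf y_\iota=b(t)p(\rho(t))$, where

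$$
\dot b=mb+f\xi_\iota,\qquad \dot\xi_\iota=-2\xi_\iota-fb.
$$

All other components, including $\zeta_\pm$, remain zero.

On the support of $f$ we have $m=-2$, and each of the two bumps of $f$ has integral $\pi/2$. The first bump therefore rotates $\xi_\iota$ entirely into $b$. The second rotates $b$ entirely back into $\xi_\iota$.

Next, while $|\rho|\ge T_2+2T_1$, we have $f=0$, so $\mathsf y_\pm$ and $\zeta_\pm$ remain zero. The parameter crosses a bump of $k$ twice, which rotates $(\xi_+,\xi_-)$ through $\pi/2$. We are then in the initial situation with $-\iota$ in place of $\iota$.

During this half period, the amplitude grows at rate $w$ for a time $2T_2$. It decays at rate at most 2 for the remaining time $6T_1+1$. It is therefore multiplied by at least

$$
\exp(2wT_2-12T_1-2).
$$

For large $T_2$ this factor exceeds one. The resulting solution is unbounded and satisfies $Cx\equiv0$.

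*Step 6: the network.* Rescale as in Step 1. Set $\phi=0$, $R=0$, $B_1=B_{20}=B_{2i}=0$ and $Q_i=H_{ij}=G_{ij}=I$. For $\theta\ge1$, take

$$
C_{2i}=C,\qquad D_{2i}=\frac{\gamma}{\sqrt{\theta c_1}}I,\qquad X_i=\theta X_0,\qquad \theta_i=\theta,\qquad \tau_i=1,\qquad \delta_i=\delta.
$$

For fixed $\delta>0$, the left side of (9) at $s$, with $\alpha_k=\alpha$, equals

$$
\theta\big(X_0A+A'X_0+X_0^2+\alpha^2I-c_1C'C+2\delta X_0\big)+O(1)
$$

as $\theta\to\infty$, uniformly on $\Gamma$. Choose $\delta$ small and then $\theta$ large. Then (9) holds uniformly. The argument of Section 7.2 gives (6) with the constant multipliers $\vartheta_i=\alpha\theta$.

The off-diagonal blocks of $M$ do not depend on $\theta$. Hence $M\le\operatorname{diag}[M_{ii}+c_3I]$ with $c_3$ independent of $\theta$. For large $\theta$, the hypotheses added in Corollary 2 hold with $M_i=M_{ii}+c_3I$. This proves (a), and Step 5 proves (b).

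Finally, without disturbances, the zero reference trajectory and the trajectory of Step 5 both give $y_i\equiv0$. From the same initial agent states, any protocol produces the same agent trajectories in both cases. These cannot converge to both reference trajectories, so property (i) of Definition 1 fails. $\square$
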